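# Norm Preservation Through Max-Pooling Forces Gabor-like Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

Which convolution+relu+max-pooling layers preserve the norm of their input? Shang derived norm bounds by assuming incoherent filters, and then found that learned filters violate this assumption. We assume nothing about the filters and derive their form from the norm bounds.

We prove that a layer which nearly preserves norms must have Gabor-like filters: apart from a small share of the total energy, each filter is concentrated near one pair of frequencies $\pm\omega_k$. The estimate is independent of the number of filters, their size, and the number of input channels. It needs norm preservation only in the mean, on stationary Gaussian inputs, and in that form it yields an exact asymptotic characterization.

We also determine the order of the best possible norm bounds. For filters of side $\ell$ and pooling windows of side $n\ge2$ in dimension $d$, the least ratio of upper to lower bound is $1+\Theta_d(\max\{n/\ell,(n/\ell)^d\})$, however many filters are used.

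## 1 Introduction

Let $f$ denote a convolution+relu+max-pooling layer of a convolutional neural network (CNN). Shang [1] proposed the inequality

$$C_1\|x\|^2\le\|f(x)\|^2\le C_2\|x\|^2 \tag{1}$$

as a mathematical form of expressiveness and robustness, and proved it for sparse inputs and incoherent filters. That report left two difficulties. Trained filters were too coherent for its hypothesis. Moreover, the comparable results for scattering networks [3, 4] depend on wavelets, and it was unclear what could replace wavelets in an ordinary CNN.

We show that, if (1) is to hold for all inputs with $C_2/C_1$ close to one, frequency localization cannot be avoided. In this paper,

1. We prove that norm preservation forces narrow-band filters, for every pooling size $n\ge2$, every spatial dimension and every width (Theorem 2.1).
2. We deduce that such a layer is close, on every input, to a function of the modulus and phase of Gabor-like coefficients. We also prove a converse in the mean (Theorem 2.2).
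3. We determine the least value of $C_2/C_1-1$, up to factors depending only on the spatial dimension (Theorem 2.3).

### 1.1 Related Work

Earlier norm bounds start from a given class of filters. Bruna et al. [5] give lower Lipschitz bounds for pooling in terms of frame bounds. Gilbert et al. [6] prove a restricted isometry property for random filters on sparse signals. Mallat et al. [7] show that relu preserves norms, up to scale, when applied to all phases of a tight frame of complex filters. Our construction in Theorem 2.3 borrows their averaging over phases.

The closest work is that of Waldspurger [8] and Leterme et al. [9]. They assume that a filter is narrow-band and compare its max-pooled response with a complex modulus. Theorem 2.2(a) uses their approximation, while Theorem 2.1 derives their assumption. Following [9], we use "Gabor-like" to mean narrow-band; no Gaussian envelope is implied.

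Gabor and Fourier filters have been explained by sparse coding of natural images [10] and by group invariance [11]. Marchetti et al. [11] require that the function computed by the network identify its neurons up to unitary symmetries. Our hypothesis concerns only one number per input, the output norm, and the layer may be arbitrarily redundant.

To our knowledge, neither a necessity theorem of this kind nor the optimal order of $C_2/C_1-1$ was previously known.

## 2 Mathematical analysis

The main obstacle is cancellation. The output energy is a sum over arbitrarily many channels, so an excess in some channels might offset a deficit in others. We first show that a weak sinusoid added to a strong one creates excess energy under max-pooling. We then average over the relative strength of the two signals, with a weight chosen so that no channel contributes negatively.

Section 2.1 states these tools, Section 2.2 gives the theorems, and Section 2.3 examines the assumptions. All proofs are in the appendices.

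### 2.1 Problem Setup and Supporting Tools

**Problem Setup.** An input is a signal $x\in\ell^2(\mathbb Z^d;\mathbb R^q)$ with $q$ channels. The filters $w_1,\dots,w_K:\mathbb Z^d\to\mathbb R^q$ are supported in $\{0,\dots,\ell-1\}^d$. The pooling window is $Q=\{0,\dots,n-1\}^d$, where $n\ge2$, and it has $N=n^d$ points. The pooling stride is $s\in\{1,\dots,n\}$. Define

$$y_k(t)=\sum_u w_k(u)\cdot x(t+u),\qquad h(v)=\max_{t\in Q}(v_t)_+,$$

$$f(x)_{k,p}=s^{d/2}\,h\big((y_k(sp+t))_{t\in Q}\big),\qquad p\in\mathbb Z^d.$$

The factor $s^{d/2}$ is only a normalization. After rescaling the filters, (1) becomes

$$(1-\varepsilon)\|x\|^2\le\|f(x)\|^2\le(1+\varepsilon)\|x\|^2\quad\text{for all }x. \tag{N1}$$

Throughout, $0<\varepsilon\le1$.

Frequencies lie in $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$. Since the filters are real, we use

$$\operatorname{dist}(\omega,\omega')=\min\{|\omega-\omega'|,|\omega+\omega'|\}.$$

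A *tone* is a pair $(\omega,\xi)$ with $\xi$ a unit vector in $\mathbb C^q$. The power of filter $k$ at this tone is

$$P_k(\omega,\xi)=|\hat w_k(\omega)\cdot\xi|^2,\qquad \hat w_k(\omega)=\sum_u w_k(u)e^{i\omega\cdot u},$$

where the dot product is bilinear. For $q=1$ this is simply $|\hat w_k(\omega)|^2$.

**Gaussian Inputs.** Let $S=\sum_j p_j\delta_{(\omega_j,\xi_j)}$ be a finitely supported positive measure on tones, with total mass $|S|$. It defines the stationary Gaussian input

$$x(t)=\sum_j\sqrt{p_j}\,\operatorname{Re}\big(\zeta_j\xi_je^{i\omega_j\cdot t}\big),$$

where the real and imaginary parts of the $\zeta_j$ are independent standard normals. Its mean energy per pixel is $|S|$. Put

$$\Sigma_\omega=\big(\cos(\omega\cdot(t-t'))\big)_{t,t'\in Q},\qquad M(A)=\mathbb E\,h(X)^2\ \text{ for }X\sim\mathcal N(0,A),$$

and let $m(\omega)=M(\Sigma_\omega)$.

On any window, $y_k$ has covariance $A_k(S)=\int P_k(\omega,\xi)\Sigma_\omega\,dS$. The mean output energy per input pixel is therefore $\mathcal E(S)=\sum_kM(A_k(S))$. Our main theorem needs only *norm preservation in the mean*:

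$$\big|\mathcal E(S)-|S|\big|\le\varepsilon|S|\quad\text{for all }S. \tag{N2}$$

**LEMMA 2.1.** *(N1) implies (N2), and (N2) implies the Littlewood–Paley condition*

$$\Big|m(\omega)\sum_kP_k(\omega,\xi)-1\Big|\le\varepsilon\quad\text{for all tones}. \tag{LP}$$

*Moreover $\frac12\le m\le2$, so (LP) gives $\sum_kP_k\le4$.*

**Interaction of Frequencies.** For a linear layer, the energies of independent inputs add. For max-pooling they fail to add at every pair of distinct frequencies.

**LEMMA 2.2.** *Let $\omega'\ne\pm\omega$. After possibly exchanging $\omega$ and $\omega'$,*

$$\liminf_{\lambda\downarrow0}\frac{M(\Sigma_\omega+\lambda\Sigma_{\omega'})-m(\omega)}{\lambda}>m(\omega').$$

The next lemma rules out cancellation between channels.

**LEMMA 2.3.** *Let $\omega'\neq\pm\omega$. There are open neighborhoods $U\ni\omega$, $U'\ni\omega'$ and constants $C,c>0$, depending only on $d,n,\omega,\omega'$, with the following property. Suppose a layer satisfies (N2), and $S,S'$ have mass at most one and frequencies in $U,U'$ respectively. Then*

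$$\sum_k\min\Big\{\int P_k\,dS,\ \int P_k\,dS'\Big\}\le C\varepsilon^c.$$

### 2.2 Norm Bounds

**The Form of the Filters.** We call a layer *$(\tau,\eta)$-narrow-band* if there are center frequencies $\omega_1,\dots,\omega_K$ such that

$$\sum_{k:\ \operatorname{dist}(\omega,\omega_k)>\tau}P_k(\omega,\xi)\le\eta\quad\text{for every tone }(\omega,\xi). \tag{2}$$

Integrate (2) over $\omega$ and sum over an orthonormal basis of vectors $\xi$. This shows that the filters have total energy at most $q\eta$ outside their bands. By comparison, (LP) gives $\sum_k\|w_k\|^2\ge q(1-\varepsilon)/2$.

The following is **our main theorem**.

**THEOREM 2.1.** *For every $d\ge1$, $n\ge2$ and $\tau>0$ there are $C,c>0$ such that every layer satisfying (N1), or merely (N2), is $(\tau,C\varepsilon^c)$-narrow-band. The constants do not depend on $K$, $\ell$, $q$ or $s$.*

**THEOREM 2.2.** *Suppose a layer is $(\tau,\eta)$-narrow-band and satisfies (LP). The following hold with $C=C(d,n)$.*

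*(a) There are complex convolution operators $x\mapsto z_k$, with frequency responses supported in $\{|\omega-\omega_k|\le\tau\}$, such that the map*

$$g(x)_{k,p}=s^{d/2}\,|z_k(sp)|\;G_k\big(\arg z_k(sp)\big),\qquad G_k(\phi)=\max_{t\in Q}\big(\cos(\phi+\omega_k\cdot t)\big)_+,$$

*satisfies $\|f(x)-g(x)\|\le C(\tau+\sqrt\eta)\|x\|$ for every $x$.*

*(b) The layer satisfies (N2) with error $\varepsilon+C(\tau+\sqrt\eta)$.*

Together these theorems give a characterization. Fix $d$ and $n$, and consider any sequence of layers. *The error in (N2) tends to zero if and only if the error in (LP) tends to zero and the layers are $(\tau_j,\eta_j)$-narrow-band with $\tau_j,\eta_j\to0$.* For the forward direction, apply Theorem 2.1 with $\tau_j\to0$ slowly enough.

**The Best Constants.** Fix $d,q,s$. Let $\kappa(n,\ell)$ be the infimum of $C_2/C_1$ in (1), required for all $x$, over all widths and all filters of side $\ell$.

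**THEOREM 2.3.** *There are $c_d,C_d>0$, depending only on $d$, such that for all $n\ge2$ and $\ell\ge1$,*

$$c_d\max\Big\{\frac n\ell,\Big(\frac n\ell\Big)^d\Big\}\le\kappa(n,\ell)-1\le C_d\max\Big\{\frac n\ell,\Big(\frac n\ell\Big)^d\Big\}.$$

Thus no layer preserves norms exactly, and adding filters cannot remove the error. On the other hand, (N1) is attainable for every $\varepsilon$, and the filter side needed for small $\varepsilon$ has order $n/\varepsilon$.

**Significance.** Suppose every angle is within $\alpha$ of one of the phases $\omega_k\cdot t$, $t\in Q$. Then $\cos\alpha\le G_k\le1$. For small $\alpha$, channel $k$ of $g$ therefore computes essentially the complex modulus $|z_k|$, which is the nonlinearity of a scattering network. Scattering networks obtain energy conservation from this design. Our theorems show that a max-pooling layer can conserve energy only by approximating it, up to the explicit phase factor $G_k$.

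The results also limit initialization by rescaling, such as LSUV [12], which [1] gives as an application of norm preservation. Suppose each filter has at least half of its energy outside every band $\{\operatorname{dist}(\cdot,\omega_0)\le\tau\}$. The integrated form of (2) then forces $\varepsilon\ge\varepsilon_0(d,n,\tau)>0$ in (N2). No choice of width or of per-filter scales can calibrate such a layer for all input spectra.

### 2.3 Examination of Assumptions

**Other Architectures.** The concatenated relu of [2] is the special case in which the filters come in pairs $\pm w_k$. A strided convolution becomes an unstrided one when blocks of pixels are regrouped into channels; lengths and frequencies then refer to the coarser grid.

Biases do not help in (N1). If a layer $f_b$ with biases satisfies (N1), then $f_b(0)=0$. Hence $f_b(Rx)/R\to f(x)$ as $R\to\infty$ for finitely supported $x$, and the layer without biases satisfies (N1) too.

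**The Role of Pooling.** Without pooling, or with $\ell^2$ pooling on disjoint windows, the filters $\pm\delta_0$ preserve norms exactly and have flat spectra. So convolution and relu alone impose no localization. Average pooling does impose it, and here the bound is explicit and linear in $\varepsilon$.

**PROPOSITION 2.1.** *Suppose (N2) holds either for average pooling, $h(v)=N^{-1}\sum_t(v_t)_+$, with any $d$ and $n$, or for max-pooling with $d=1$, $n=2$. Then there are frequencies $\omega_k$ such that, for every tone,*

$$\sum_k N^{-2}\|\Sigma_\omega-\Sigma_{\omega_k}\|_F^2\,P_k(\omega,\xi)\le32\pi\varepsilon.$$

**Limitations.** The constants in Theorem 2.1 come from compactness, and we do not determine the best exponent $c$. By Theorem 2.3, (N1) with small $\varepsilon$ requires filters much larger than the pooling window. We do not claim that training produces norm-preserving layers. Nor do we constrain layers that preserve norms only on a sparse input model such as that of [1].

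## 3 Summary

For a max-pooling layer of any width, near-preservation of the norm forces Gabor-like filters. Together with a Littlewood–Paley condition, this characterizes asymptotic norm preservation in the mean. When $\ell\ge n$, the best achievable error has order $n/\ell$. It remains open whether the linear rate of Proposition 2.1 holds for every max-pooling window.

# Appendix

## A Mathematical Tools

**PROPOSITION A.1.**

*(i) For positive semidefinite $A,B$ and $a\ge0$, we have $M(aA)=aM(A)$, $M(A)\le\operatorname{tr}A$, and $M(A+B)\ge M(A)$.*

*(ii) For any coupling of $X\sim\mathcal N(0,A)$ and $Y\sim\mathcal N(0,B)$,*

$$\big|\sqrt{M(A)}-\sqrt{M(B)}\big|^2\le\mathbb E|X-Y|^2.$$

*In particular, $M$ is continuous.*

*(iii) If $Y_1,Y_2$ are jointly Gaussian standard normals with correlation $\cos\gamma$, where $0\le\gamma\le\pi$, then*

$$\mathbb E\max(Y_1,Y_2,0)^2=\frac12+\frac{\gamma+\sin\gamma}{2\pi}.$$

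*(iv) For $\gamma,\gamma'\in(0,\pi]$,*

$$\gamma'+\sin\gamma'\le\gamma+\cot(\gamma/2)(1-\cos\gamma'),$$

*with equality only if $\gamma'=\gamma$.*

*Proof.* The function $h^2$ is convex, homogeneous of degree two, and at most $|v|^2$. With Jensen's inequality this gives (i). Since $h$ is 1-Lipschitz, Minkowski's inequality gives (ii).

In polar coordinates, the expectation in (iii) equals

$$\frac2\pi\Big(\int_0^{\pi/2}\cos^2\phi\,d\phi+\int_0^{\gamma/2}\cos^2\phi\,d\phi\Big).$$

For (iv), let $\psi(r)=\arccos r+\sqrt{1-r^2}$. Then

$$\psi'(\cos\gamma)=-\cot(\gamma/2),\qquad \psi''(r)=-(1+r)^{-1/2}(1-r)^{-3/2}\le-\tfrac34.$$

Thus (iv) is the tangent-line inequality at $\cos\gamma$, simplified using $\cot(\gamma/2)(1-\cos\gamma)=\sin\gamma$. ∎

The next inequality is a pathwise form of the upcrossing bound, or Hunter's bound [13].

**PROPOSITION A.2.** *For real numbers $V_1,\dots,V_r$,*

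$$\max_jV_j\le V_1+\sum_{j<r}(V_{j+1}-V_j)_+.$$

*The inequality is strict if $V_j<\min(V_{j-1},V_{j+1})$ for some $1<j<r$.*

*Proof.* Telescope from $1$ to a maximizing index $j^*$. For strictness, note that $j^*\neq j$. If $j^*>j$, the telescoping sum contains a negative increment. If $j^*<j$, it omits a positive one. ∎

**PROPOSITION A.3.** *For $J\subseteq\{1,\dots,d\}$, let $\nabla_J$ be the product of the forward differences in the directions $J$. If $B$ is a lattice cube of side $b$ and $z_B$ is the mean of $z$ on $B$, then*

$$\max_B|z-z_B|^2\le2^d\sum_{J\ne\emptyset}b^{2|J|-d}\sum_{t\in B}|\nabla_Jz(t)|^2.$$

*Proof.* In one dimension, $z(t)=z_B+\sum_{u\in B}a(t,u)\nabla z(u)$ with $|a|\le1$. Applying this in each coordinate gives

$$|z(t)-z_B|\le\sum_{J\ne\emptyset}b^{|J|-d}\sum_{u\in B}|\nabla_Jz(u)|.$$

Now apply Cauchy–Schwarz. ∎

We also use two standard theorems.

- **Minimax** [15]. Suppose $F(u,S)$ is convex and continuous in $u$ on a compact convex set, and affine in $S$ on a convex set. Then $\min_u\sup_SF=\sup_S\min_uF$.
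- **Bernstein's inequality** [16]. A trigonometric polynomial $W$ of degree at most $\ell$ satisfies $\sup|W'|\le\ell\sup|W|$. This extends to values in $\mathbb C^K$ by taking inner products with unit vectors.

## B Proofs of the Theoretical Results

### B.1 Proof of Lemma 2.1

Set the Gaussian input to zero outside a cube of side $R$. Its expected squared norm is $R^d|S|$.

There are $(R/s)^d+O(R^{d-1})$ output positions that depend only on pixels in the cube. Each has expected energy $s^d\mathcal E(S)$, summed over channels. Only $O(R^{d-1})$ other positions can be nonzero, and their expected energies are bounded. Taking expectations in (N1) and letting $R\to\infty$ gives (N2). Taking $S$ to be a single atom gives (LP).

Finally, $\Sigma_\omega$ is the covariance of $X_t=\operatorname{Re}(\zeta e^{i\omega\cdot t})$. Since $(X_0)_+\le h(X)\le|\zeta|$, we get $\frac12\le m\le2$. ∎

### B.2 Proof of Lemma 2.2

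Put $\theta_t=\omega\cdot t$ and $\theta'_t=\omega'\cdot t$, modulo $2\pi$. Let $Z,Z'$ be independent standard Gaussian vectors in $\mathbb R^2=\mathbb C$, and set

$$X_t=\langle e^{i\theta_t},Z\rangle,\qquad Y_t=\langle e^{i\theta'_t},Z'\rangle.$$

With $\sigma=\sqrt\lambda$, the vector $X+\sigma Y$ has covariance $\Sigma_\omega+\lambda\Sigma_{\omega'}$.

**Step 1: an expansion.** Let $T=T(Z)$ be an index maximizing $X_t$, and let $E=\{X_T>0\}$. Define

$$R_\sigma=h(X+\sigma Y)^2-\mathbf 1_E\,(X_T+\sigma Y_T)_+^2\ \ge0.$$

Given $Z$, the variable $Y_T$ is standard normal. Therefore

$$\mathbb E\,\mathbf 1_E(X_T+\sigma Y_T)^2=m(\omega)+\sigma^2\Pr(E).$$

The negative part contributes $\sigma^2\,\mathbb E\,\mathbf 1_E(X_T/\sigma+Y_T)_-^2$, which is $o(\sigma^2)$ by dominated convergence. Hence

$$M(\Sigma_\omega+\sigma^2\Sigma_{\omega'})=m(\omega)+\sigma^2\Pr(E)+\mathbb ER_\sigma+o(\sigma^2). \tag{S1}$$

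**Step 2: ties.** Suppose $\theta_t=\theta_{t'}$ but $\theta'_t\ne\theta'_{t'}$. Choose $T=t$ whenever $t$ is a maximizer. The event $E\cap\{T=t\}$ has positive probability, and on it

$$\liminf_{\sigma\downarrow0}R_\sigma/\sigma\ge2X_t(Y_{t'}-Y_t)_+.$$

Fatou's lemma gives $\liminf\mathbb ER_\sigma/\sigma>0$, so the limit in the lemma is infinite. The opposite pattern of ties is handled by exchanging the frequencies.

We may therefore assume that $\theta$ and $\theta'$ have the same ties. Discard repeated indices, leaving $r$ distinct phases in each configuration. Here $r\ge2$, since otherwise $\omega=\omega'=0$.

**Step 3: ordering the phases.** After possibly exchanging the frequencies, we are in one of two cases.

- *Path case:* the phases $\theta$ lie in a closed half-circle. Number them $1,\dots,r$ along it, take the edges $(j,j+1)$ for $j<r$, and put $\beta=\frac12$.
- *Cycle case:* neither configuration lies in a closed half-circle. Number the phases $\theta$ in cyclic order, include also the edge $(r,1)$, and put $\beta=0$.

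For an edge $e$, let $\gamma_e,\gamma'_e\in(0,\pi]$ be the angular distances between its endpoints in the two configurations. All $\gamma_e$ are less than $\pi$ unless $r=2$. In both cases,

$$\Pr(E)=\beta+\frac1{2\pi}\sum_e\gamma_e. \tag{S2}$$

**Step 4: changes of the maximizer.** Fix an edge $e=(j,j+1)$ with $\gamma=\gamma_e<\pi$. Choose coordinates $Z=(u,v)$ with the $u$-axis along its bisector. Then

$$X_j=u\cos\tfrac\gamma2-v\sin\tfrac\gamma2,\qquad X_{j+1}=u\cos\tfrac\gamma2+v\sin\tfrac\gamma2.$$

On a thin cone about the positive $u$-axis, $E$ holds, with $T=j$ for $v<0$ and $T=j+1$ for $v>0$. These cones can be chosen disjoint for distinct edges.

Put $\Delta=Y_{j+1}-Y_j$ and substitute $v=\sigma b$. For fixed $u>0$ and $b<0$,

$$\liminf_{\sigma\downarrow0}R_\sigma/\sigma\ge2u\cos\tfrac\gamma2\,\big(\Delta-2|b|\sin\tfrac\gamma2\big)_+.$$

For $b>0$ the same holds with $-\Delta$ in place of $\Delta$. The integral of the last factor over all $b$ is $\Delta^2/(4\sin\frac\gamma2)$. By Fatou's lemma, this cone contributes to $\liminf\sigma^{-2}\mathbb ER_\sigma$ at least

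$$\frac{\mathbb E\Delta^2}{4\sin\frac\gamma2}\int_0^\infty2u\cos\tfrac\gamma2\,\frac{e^{-u^2/2}}{2\pi}\,du=\frac{\cot(\gamma_e/2)(1-\cos\gamma'_e)}{2\pi}.$$

The right side is zero when $\gamma_e=\pi$, so such an edge needs no cone.

Let $D$ be the lower limit in the lemma. By (S1), (S2) and Proposition A.1(iv),

$$D\ge\beta+\frac1{2\pi}\sum_e\big[\gamma_e+\cot(\gamma_e/2)(1-\cos\gamma'_e)\big]\ge\beta+\frac1{2\pi}\sum_e(\gamma'_e+\sin\gamma'_e). \tag{S3}$$

**Step 5: comparison with $m(\omega')$.** Let $V_j=(Y_j)_+^2$. By Proposition A.1(iii), each edge $e=(j,j+1)$ satisfies

$$\mathbb E(V_{j+1}-V_j)_+=\frac{\gamma'_e+\sin\gamma'_e}{2\pi}.$$

In the path case, apply Proposition A.2 and use $\mathbb EV_1=\frac12$. In the cycle case, some $V_j$ is always zero, and we apply Proposition A.2 to the closed walk starting there. Both cases give

$$\beta+\frac1{2\pi}\sum_e(\gamma'_e+\sin\gamma'_e)\ge\mathbb E\max_jV_j=m(\omega'). \tag{S4}$$

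**Step 6: strictness.** If some $\gamma'_e\ne\gamma_e$, the second inequality in (S3) is strict. Otherwise $\theta'_{j+1}-\theta'_j=\pm(\theta_{j+1}-\theta_j)$ for each $j<r$.

If one sign worked for all $j$, we would have $\theta'_t=\pm\theta_t+\text{const}$ on $Q$. Since $Q$ contains $0$ and the coordinate vectors, this would give $\omega'=\pm\omega$.

Thus $r\ge3$, and the sign changes at some $1<j<r$. The phases $\theta'_{j-1}$ and $\theta'_{j+1}$ then lie on the same side of $\theta'_j$, at distances in $(0,\pi)$. When $Z'$ points to that side, at an angle slightly less than $\pi/2$ from $\theta'_j$, we have

$$0<V_j<\min(V_{j-1},V_{j+1}).$$

This event has positive probability. On it, $j$ is an interior point of the walk used in Step 5; in the cycle case this is because $V_j>0$. So Proposition A.2 is strict on this event, and (S4) is strict. ∎

### B.3 Proof of Lemma 2.3

We use a Mellin transform in the ratio of two input powers. A related multiplicative transform appears in Rudin's study of $L^p$ isometries [14].

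For correlation matrices $\Sigma,\Sigma'$ and $a,b\ge0$, define the truncated interaction

$$I_{\Sigma,\Sigma'}(a,b)=\min\big\{M(a\Sigma+b\Sigma')-aM(\Sigma)-bM(\Sigma'),\ a,\ b\big\}.$$

It is continuous in all arguments and homogeneous of degree one in $(a,b)$. Proposition A.1(i) gives

$$|I_{\Sigma,\Sigma'}(a,b)|\le N\min(a,b).$$

For $\frac12<\alpha<1$, set

$$\Gamma_\alpha(\Sigma,\Sigma')=\int_0^\infty I_{\Sigma,\Sigma'}(1,\lambda)\,\lambda^{-1-\alpha}\,d\lambda.$$

The integral converges absolutely. It is continuous in $(\Sigma,\Sigma')$ by dominated convergence.

The claim is symmetric in the two frequencies, so we may order them as in Lemma 2.2. Then there are $c_0,\lambda_0>0$ with $I_{\Sigma_\omega,\Sigma_{\omega'}}(1,\lambda)\ge c_0\lambda$ for $\lambda\le\lambda_0$. Consequently

$$\Gamma_\alpha(\Sigma_\omega,\Sigma_{\omega'})\ge\frac{c_0\lambda_0^{1-\alpha}}{1-\alpha}-\frac{N\lambda_0^{-\alpha}}{\alpha}\longrightarrow\infty\quad\text{as }\alpha\uparrow1.$$

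Fix $\alpha$ so that this exceeds one. By continuity, $\Gamma_\alpha\ge1$ on a product of two balls of correlation matrices centered at $\Sigma_\omega$ and $\Sigma_{\omega'}$. Choose $U,U'$ so that the matrices of their frequencies lie in these balls. None of these choices involves the layer.

Let $a_k=\int P_k\,dS$ and $b_k=\int P_k\,dS'$. If $a_kb_k>0$, then $A_k(S)/a_k$ and $A_k(S')/b_k$ lie in the two balls, by convexity. Write $I_k$ for their truncated interaction, and put $I_k=0$ if $a_kb_k=0$. The substitution $u=\lambda b_k/a_k$ gives

$$\int_0^\infty I_k(a_k,\lambda b_k)\lambda^{-1-\alpha}\,d\lambda\ge a_k^{1-\alpha}b_k^\alpha\ge\min(a_k,b_k), \tag{S5}$$

and this is trivial if $a_kb_k=0$.

On the other hand, (N2) gives

$$\sum_kI_k(a_k,\lambda b_k)\le\mathcal E(S+\lambda S')-\mathcal E(S)-\lambda\mathcal E(S')\le2\varepsilon(1+\lambda).$$

By the truncation and Lemma 2.1, the same sum is at most $4\min(1,\lambda)$. It is therefore at most $4\min(\lambda,\varepsilon)$ for $\lambda\le1$, and at most $4\min(1,\varepsilon\lambda)$ for $\lambda\ge1$. Summing (S5) over $k$ yields

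$$\sum_k\min(a_k,b_k)\le\frac{4(\varepsilon^{1-\alpha}+\varepsilon^\alpha)}{\alpha(1-\alpha)}\le\frac{8\,\varepsilon^{1-\alpha}}{\alpha(1-\alpha)}.\qquad∎$$

### B.4 Proof of Theorem 2.1

**Step 1: a partition independent of the layer.** The set

$$\mathcal F=\{(\omega,\omega'):\operatorname{dist}(\omega,\omega')\ge\tau/2\}$$

is compact. Cover it by finitely many products $U\times U'$ from Lemma 2.3. Let $C_0$ be the largest of their constants and $c$ the smallest of their exponents.

Partition $\mathbb T^d$ into $L$ cells. Call two cells $B,B'$ *far* if $B\times B'$ meets $\mathcal F$, and *near* otherwise. By the Lebesgue number lemma, we can choose the cells so small that the product of every far pair lies in one member of the cover. The numbers $L,C_0,c$ depend only on $d,n,\tau$.

**Step 2: centers for one input spectrum.** Let $B(\omega)$ be the cell containing $\omega$. For an assignment $\mathbf B=(B_1,\dots,B_K)$ of cells to filters, put

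$$R(\mathbf B;\omega,\xi)=\sum_{k:\ B_k\text{ far from }B(\omega)}P_k(\omega,\xi).$$

Given $S$ of mass one, let $a_k(B)=\int_{\omega\in B}P_k\,dS$, and choose $B_k$ to maximize $a_k(B)$. Applying Lemma 2.3 to the restrictions of $S$ to pairs of cells gives

$$\int R(\mathbf B;\cdot)\,dS\le\sum_{(B,B')\text{ far}}\ \sum_k\min\{a_k(B),a_k(B')\}\le L^2C_0\varepsilon^c=:\eta.$$

**Step 3: centers for all spectra.** Apply the minimax theorem to probability distributions on the finite set of assignments. It gives a random assignment $\mathbf B$ with $\mathbb E\,R(\mathbf B;\omega,\xi)\le\eta$ for every tone. Equivalently,

$$\sum_k\pi_k(\omega)P_k(\omega,\xi)\le\eta,\qquad\text{where }\pi_k(\omega)=\Pr\big(B_k\text{ is far from }B(\omega)\big).$$

If $\pi_k(\omega)<\frac12$ and $\pi_k(\omega')<\frac12$, then some cell is near both $B(\omega)$ and $B(\omega')$. Hence $\operatorname{dist}(\omega,\omega')<\tau$.

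Choose $\omega_k$ with $\pi_k(\omega_k)<\frac12$ if such a frequency exists, and arbitrarily otherwise. In either case, $\operatorname{dist}(\omega,\omega_k)>\tau$ implies $\pi_k(\omega)\ge\frac12$. The left side of (2) is therefore at most $2\eta=2L^2C_0\varepsilon^c$. ∎

### B.5 Proof of Theorem 2.2

**(a)** Use the convention $\hat x(\omega)=\sum_tx(t)e^{-i\omega\cdot t}$ for signals, so that $\hat y_k=\hat w_k\cdot\hat x$. Let $D_k=\{|\omega-\omega_k|\le\tau\}$. Define $\chi_k$ to be $2$ on $D_k\setminus(-D_k)$, $1$ on $D_k\cap(-D_k)$, and $0$ elsewhere. Put $\hat z_k=\chi_k\hat y_k$.

Since $y_k$ is real, $\operatorname{Re}z_k$ has Fourier transform $\mathbf 1_{D_k\cup(-D_k)}\hat y_k$. Plancherel's theorem, (2), and $\sum_kP_k\le4$ give

$$\sum_k\|y_k-\operatorname{Re}z_k\|^2\le\eta\|x\|^2,\qquad\sum_k\|z_k(\cdot+t)-e^{i\omega_k\cdot t}z_k\|^2\le16\tau^2|t|^2\|x\|^2.$$

We obtain $g$ from $f$ by replacing $y_k(sp+t)$ with $\operatorname{Re}(e^{i\omega_k\cdot t}z_k(sp))$. As $h$ is 1-Lipschitz,

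$$\|f(x)-g(x)\|^2\le s^d\sum_{t\in Q}\big(\sqrt\eta+4\tau|t|\big)^2\|x\|^2.$$

Since $s\le n$, this proves (a).

**(b)** Let $S=\sum_jp_j\delta_{(\nu_j,\xi_j)}$ have mass one. Put $a_{kj}=p_jP_k(\nu_j,\xi_j)$ and $a_k=\sum_ja_{kj}$. The matrix $A_k(S)$ is the covariance of

$$\sum_j\sqrt{a_{kj}}\operatorname{Re}(\zeta_je^{\pm i\nu_j\cdot t}),$$

where we choose each sign to make $\pm\nu_j$ closest to $\omega_k$. Replacing every frequency by $\omega_k$ and using Proposition A.1(ii) gives

$$\big|\sqrt{M(A_k(S))}-\sqrt{a_km(\omega_k)}\big|^2\le C\sum_ja_{kj}\operatorname{dist}(\nu_j,\omega_k)^2.$$

The same coupling gives $|\sqrt{m(\nu_j)}-\sqrt{m(\omega_k)}|\le C\operatorname{dist}(\nu_j,\omega_k)$. By (2),

$$\sum_{k,j}a_{kj}\operatorname{dist}(\nu_j,\omega_k)^2\le4\tau^2+d\pi^2\eta.$$

Two applications of Minkowski's inequality now give

$$\Big|\sqrt{\mathcal E(S)}-\Big(\sum_{k,j}a_{kj}m(\nu_j)\Big)^{1/2}\Big|\le C(\tau+\sqrt\eta).$$

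The inner sum lies in $[1-\varepsilon,1+\varepsilon]$ by (LP), and $\mathcal E(S)\le4N$. This proves (b). ∎

### B.6 Proof of Theorem 2.3

In both lower bounds, $\xi$ is the first coordinate vector of $\mathbb R^q$.

**Lower bound for large windows.** Let $\mu_k=\max_u(w_k(u)\cdot\xi)_+$. For the input $\xi\delta_v$, the rectified response of filter $k$ attains $\mu_k$ at a fixed offset from $v$. Averaged over $v\in\{0,\dots,s-1\}^d$, that position belongs to $(n/s)^d$ windows. Thus $C_2\ge n^d\sum_k\mu_k^2$.

Next take the input $\xi\mathbf 1_{\ell\mathbb Z^d}$, restricted to a large cube. Each response involves at most one filter coefficient, so each output in channel $k$ is at most $s^{d/2}\mu_k$. Comparing energies per pixel as the cube grows gives $C_1\ell^{-d}\le\sum_k\mu_k^2$. Therefore

$$\kappa(n,\ell)\ge(n/\ell)^d. \tag{S6}$$

**Lower bound for small windows.** Rescale the layer to satisfy (N1) with

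$$\varepsilon=\frac{C_2-C_1}{C_2+C_1}\le \frac{C_2}{C_1}-1.$$

We bound $\varepsilon$ below, and may assume $\varepsilon\le\frac12$. For real $\nu$, let $W(\nu)=(\hat w_k(\nu e_1)\cdot\xi)_k\in\mathbb C^K$. By (LP) and $m(0)=\frac12$, we have $|W|^2\le3$ and $|W(0)|\ge1$.

Choose $\nu=1/(4\max\{\ell,n-1\})$, and put $\theta=(n-1)\nu\le\frac14$. Bernstein's inequality gives $|W(\nu)-W(0)|\le\frac12$. Let $a_k=|W_k(0)|^2$ and $b_k=|W_k(\nu)|^2$. Since $\sqrt{a_k}\le\sqrt{\min(a_k,b_k)}+|W_k(\nu)-W_k(0)|$, we obtain

$$\sum_k\min(a_k,b_k)\ge\tfrac14,\qquad\sum_k(a_k+b_k)\le6.$$

Consider the covariance $a\Sigma_0+b\Sigma_{\nu e_1}$ with $a+b>0$, and let $\rho=b/(a+b)$. The positions $0$ and $(n-1)e_1$ have correlation $\cos\gamma$, where $\sin\frac\gamma2=\sqrt\rho\,\sin\frac\theta2$. Since $\gamma\le\theta$,

$$\gamma+\sin\gamma\ge2\sin\gamma\ge2\sqrt\rho\,\sin\theta\ge2\sqrt\rho\,\theta-\theta^3/3.$$

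Proposition A.1(iii) bounds $M$ below using these two positions. Together with Proposition A.2, it also gives $m(\nu e_1)\le\frac12+\frac\theta\pi$. Hence

$$M(a\Sigma_0+b\Sigma_{\nu e_1})-a\,m(0)-b\,m(\nu e_1)\ge\frac\theta\pi\Big[\sqrt{b(a+b)}-b-\frac{\theta^2}6(a+b)\Big].$$

The function $\sqrt{b(a+b)}-b$ is nondecreasing in each variable, so it is at least $(\sqrt2-1)\min(a,b)$. Sum over $k$, and apply (N2) to the two tones and to their sum. This gives

$$4\varepsilon\ge\frac\theta\pi\Big(\frac{\sqrt2-1}4-\frac1{16}\Big),\qquad\text{so}\qquad\varepsilon\ge\frac1{1300}\min\Big\{1,\frac{n-1}\ell\Big\}.$$

Use this bound when $n\le2\ell$, and (S6) otherwise. This proves the lower bound of the theorem.

**Upper bound.** Input channels can be treated separately, so let $q=1$. Below, $C$ depends only on $d$.

Let $\varphi$ be the $d$-fold tensor power of the window $\sin\frac{\pi(u+1)}{\ell+1}$, $0\le u<\ell$, extended by zero and normalized to unit norm. In one dimension, its difference has norm $2\sin\frac{\pi}{2(\ell+1)}$. Hence $\|\nabla_J\varphi\|\le(\pi/\ell)^{|J|}$.

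For $\nu\in\Lambda=\frac{2\pi}{\ell+1}\{0,\dots,\ell\}^d$, put

$$z_\nu(t)=|\Lambda|^{-1/2}\sum_u\varphi(u-t)e^{-i\nu\cdot u}x(u).$$

Each $\nabla_J\varphi$ is supported in a cube of side $\ell+1$. The finite Parseval identity therefore gives

$$\sum_\nu\|z_\nu\|^2=\|x\|^2,\qquad\sum_\nu\|\nabla_Jz_\nu\|^2\le(\pi/\ell)^{2|J|}\|x\|^2. \tag{S7}$$

For $L$ equally spaced phases $\phi$, take the filters

$$w_{\nu,\phi}(u)=\Big(\frac2{m(\nu)|\Lambda|L}\Big)^{1/2}\varphi(u)\cos(\nu\cdot u+\phi).$$

Their responses are $(2/(m(\nu)L))^{1/2}\operatorname{Re}(e^{i(\nu\cdot t-\phi)}z_\nu(t))$. On the window $Q_p=sp+Q$, define a seminorm by

$$H_{\nu,p}(z)^2=\frac2{m(\nu)}\int_0^{2\pi}\max_{t\in Q_p}\big(\operatorname{Re}\,e^{i(\nu\cdot t-\phi)}z(t)\big)_+^2\,\frac{d\phi}{2\pi}.$$

By the definition of $m$, it equals $|z|$ when $z$ is constant. In general,

$$\tfrac12\max_{Q_p}|z|\le H_{\nu,p}(z)\le2\max_{Q_p}|z|. \tag{S8}$$

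The integrand has Lipschitz constant at most $2\max|z|^2$ and mean at least $\frac14\max|z|^2$. Comparing the integral with its Riemann sum gives, uniformly in $x$,

$$\|f(x)\|^2=(1+O(1/L))F(x)^2,\qquad F(x)^2=s^d\sum_{\nu,p}H_{\nu,p}(z_\nu)^2.$$

Since $L$ is arbitrary, it suffices to bound $F$.

Let $r_{\nu,p}$ be the root mean square of $|z_\nu|$ on $sp+\{0,\dots,s-1\}^d\subseteq Q_p$. Then $s^d\sum_{\nu,p} r_{\nu,p}^2=\|x\|^2$, and (S8) gives $F(x)\ge\frac12\|x\|$. Note also that each pixel lies in at most $(2n/s)^d$ windows.

Suppose $n\le\ell$. Comparing $z_\nu$ with each of its values on $Q_p$, and using (S8), we get

$$|H_{\nu,p}(z_\nu)-r_{\nu,p}|\le2\max_{t,t'\in Q_p}|z_\nu(t)-z_\nu(t')|.$$

Minkowski's inequality, Proposition A.3 and (S7) yield

$$\big|F(x)-\|x\|\big|^2\le C\sum_{J\ne\emptyset}(\pi n/\ell)^{2|J|}\|x\|^2\le C(n/\ell)^2\|x\|^2.$$

Together with $F(x)\ge\frac12\|x\|$, this gives $\kappa-1\le Cn/\ell$.

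Suppose $n>\ell$. Cover $Q_p$ by cubes of side $\ell$ contained in it, with each pixel in at most $2^d$ cubes. Apply Proposition A.3 on each cube, and bound the mean by Cauchy–Schwarz. This gives

$$\max_{Q_p}|z|^2\le C\sum_J\ell^{2|J|-d}\sum_{t\in Q_p}|\nabla_Jz(t)|^2,$$

where now $J=\emptyset$ is included. By (S7) and (S8), $F(x)^2\le C(n/\ell)^d\|x\|^2$. Hence $\kappa\le C(n/\ell)^d$. ∎

### B.7 Proof of Proposition 2.1

For average pooling and a correlation matrix $\Sigma$, we have $M(\Sigma)=N^{-2}\sum_{t,t'}\Psi(\Sigma_{tt'})$. Here $\Psi(r)$ is the mean product of two rectified standard normals with correlation $r$. Polar coordinates give

$$\Psi(r)=\frac{\sqrt{1-r^2}+(\pi-\arccos r)r}{2\pi},\qquad\Psi''(r)=\frac1{2\pi\sqrt{1-r^2}}\ge\frac1{2\pi}.$$

For two-point max-pooling, $M(\Sigma)=\frac12+\psi(\Sigma_{01})/(2\pi)$ with $\psi''\le-\frac34$, by Proposition A.1.

In either case, the gaps in Jensen's inequality have the same sign in all channels. For $S$ of mass one, it follows that

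$$\frac1{4\pi N^2}\min_{R_1,\dots,R_K}\int\sum_k\|\Sigma_\omega-R_k\|_F^2P_k\,dS\le\Big|\mathcal E(S)-\int m(\omega)\sum_kP_k\,dS\Big|\le2\varepsilon,$$

where the $R_k$ range over correlation matrices. The last inequality uses (N2) for $S$ and for single tones.

By the minimax theorem, one choice of $R_1,\dots,R_K$ works for every $S$, and hence for every tone. Choose $\Sigma_{\omega_k}$ closest to $R_k$. Then $\|\Sigma_\omega-\Sigma_{\omega_k}\|_F\le2\|\Sigma_\omega-R_k\|_F$ for all $\omega$, which gives the constant $32\pi$. ∎
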